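\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Gb}{\mathbf{G}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Worst-Case Errors in Hilbert Spaces:\\ A One-Dimensional Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foucart, Liao, Shahrampour, and Wang proved two main results about learning from non-random data in a Hilbert space: the local worst-case error of any recovery map is given by a semidefinite program, and the best recovery map is given by a closed formula. Their first proof rests on the S-lemma and their second one on a theorem of Binev et al. We give short proofs that use neither. The semidefinite program is exact because an affine function of one real variable changes sign at most once. This argument involves no separation theorem, no duality theory, and no maximizer, so it is valid in any dimension. We also settle a boundary case in which the S-lemma does not apply. The closed formula is verified directly from one Pythagorean identity.
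\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that an element $f_0$ of a real Hilbert space is known to be close to a subspace $V$ and is observed through
\begin{equation}
\label{data}
y_i=\ell_i(f_0), \qquad i\in[1:m],
\end{equation}
where the $\ell_i$'s are linear functionals. A learner who proposes a surrogate $g$ for $f_0$ faces two questions: how far from $f_0$ can $g$ be, and which $g$ makes this distance smallest? The two main theorems of Foucart, Liao, Shahrampour, and Wang \cite{FLSW} answer these questions. This note reproves them from scratch:
\begin{itemize}
\item We derive the semidefinite program of \cite[Theorem~1]{FLSW} by reading off the sign of an affine function along a line (Theorem~\ref{ThmSDP}). This is the principal simplification. The finite-dimensionality assumed in \cite{FLSW} is not needed.
\item We obtain the formula of \cite[Theorem~2]{FLSW}, including its optimality and uniqueness, without first solving a minimization problem (Theorem~\ref{ThmMap}). Here the idea is classical and only the route is shorter.
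\end{itemize}
Section~\ref{SecMain} contains both proofs in full. The later material is not used in them.

\subsection{Why another proof?}
Computing a worst-case error means maximizing a convex function over an ellipsoid. It is easy to bound the maximum from above by a semidefinite program, and the whole difficulty is to show that the bound is exact. In \cite{FLSW}, this step is delegated to the S-lemma \cite{PT}, which is still the tool named in the recent account \cite[Section~3.1]{FS}. Below, it takes one paragraph. Our choice of multiplier, as an infimum of ratios, is borrowed from Krein and \v{S}mul'jan \cite{KS}. Section~\ref{SecRel} details this and other debts.

\subsection{Borderline data.}
The S-lemma requires a strictly feasible point, and there is none when the data are only just compatible with the model. This case is not treated in \cite{FLSW}. We show that the result remains true there, provided that the minimal value of the program is understood as an infimum.

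\section{The Optimal Recovery Problem}
\label{SecMain}

After fixing the setting, which is that of \cite{FLSW}, we state and prove the two theorems in turn.

\subsection{The function space and the model set.}
Let $\Hilbert$ be a real Hilbert space. The functionals $\ell_i=\langle u_i,\cdot\rangle$ are linearly independent and form the observation operator $L=[\ell_1;\ldots;\ell_m]:\Hilbert\to\R^m$. We write $P_W$ for the orthogonal projector onto a closed subspace $W$ and abbreviate $P:=P_{V^\perp}$. For some $\epsilon>0$, the model set is
\begin{equation}
\K=\{f\in\Hilbert:\|Pf\|\le\epsilon\}.
\end{equation}
The standing assumption of \cite{FLSW} is $V\cap\ker(L)=\{0\}$. Thus $n:=\dim(V)\le m$, and there is a linear map $M:\R^m\to V$ such that $I-ML$ vanishes on $V$. Every $z\in\ker(L)$ satisfies $z=(I-ML)z=(I-ML)Pz$. With $\mu:=\|I-ML\|$, this gives
\begin{equation}
\label{mu}
\|z\|\le\mu\|Pz\| \qquad\mbox{for all } z\in\ker(L).
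\end{equation}

\subsection{Worst-case errors.}
Let $\yb=L(f_0)$ with $f_0\in\K$. The elements fitting the data form the affine space
\begin{equation}
\A:=\{f\in\Hilbert:L(f)=\yb\}=h+\ker(L),
\end{equation}
where $h:=P_{\ker(L)^\perp}(f_0)$ is the only element of $\A$ orthogonal to $\ker(L)$. If a recovery map returns $g\in\Hilbert$ on input $\yb$, its local worst-case error is
\begin{equation}
\err(g):=\sup_{f\in\K\cap\A}\|f-g\|.
\end{equation}
This is finite, since \eqref{mu} gives $\|f-f_0\|\le2\mu\epsilon$ on $\K\cap\A$. A recovery map is locally optimal if its output minimizes $\err$ for each such $\yb$.

\subsection{Computation of local worst-case errors.}
Let $H$ be a linear isometry from some Hilbert space onto $\ker(L)\subseteq\Hilbert$. When $N=\dim(\Hilbert)$ is finite, taking $\R^{N-m}$ as the domain of $H$ turns the next statement into \cite[Theorem~1]{FLSW}.

\begin{theorem}
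\label{ThmSDP}
Given $g\in\Hilbert$, put $g':=P_{\ker(L)}(g)$, $w:=Ph$, and
\[
\kappa:=\|h-P_{\ker(L)^\perp}(g)\|^2+\|g'\|^2.
\]
Then $\err(g)=[\kappa+c^\star]^{1/2}$, where $c^\star$ is the infimum of $c$ over all $c\in\R$ and $d\ge0$ satisfying
\begin{equation}
\label{LMI}
\begin{bmatrix}
H^*(dP-I)H & H^*(dw+g')\\
(dw+g')^*H & c+d(\|w\|^2-\epsilon^2)
\end{bmatrix}\succeq0.
\end{equation}
The infimum is attained if $\|Pf\|<\epsilon$ for some $f\in\A$.
\end{theorem}

\begin{proof}
Write $E:=\err(g)$ and define, for $f\in\A$,
\[
q(f):=\epsilon^2-\|Pf\|^2,
\qquad
r(f):=\kappa+c-\|f-g\|^2 .
\]
At $f=h+Hx$, these functions expand as
\begin{align*}
q(f)&=\epsilon^2-\|w\|^2-2\langle Hx,w\rangle-\langle Hx,PHx\rangle,\\
r(f)&=c+2\langle Hx,g'\rangle-\|Hx\|^2 .
\end{align*}
So the quadratic form of the matrix in \eqref{LMI} takes the value $r(f)-d\,q(f)$ at $[x;1]$. The multiples of such vectors being dense, \eqref{LMI} says exactly that
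\begin{equation}
\label{cert}
r\ge d\,q \qquad\mbox{on }\A .
\end{equation}
With $d\ge0$, this forces $r\ge0$ wherever $q\ge0$, that is, on $\K\cap\A$. Hence $\kappa+c^\star\ge E^2$.

For the reverse inequality, assume first that $q$ takes a positive value. Choose $c:=E^2-\kappa$, so that $r\ge0$ wherever $q\ge0$, and
\begin{equation}
\label{mult}
d:=\inf\Big\{\frac{r(f)}{q(f)}:f\in\A,\ q(f)>0\Big\}\in[0,\infty).
\end{equation}
By construction, \eqref{cert} holds wherever $q\ge0$. It remains to check it at a point $f^-$ with $q(f^-)<0$.

Take any $f^+$ with $q(f^+)>0$, and set $\theta:=r(f^+)/q(f^+)$ and $p(t):=f^++t(f^--f^+)$. The polynomial $q(p(t))$ is positive at $0$, negative at $1$, and tends to $-\infty$ as $t\to-\infty$ because $P(f^--f^+)\ne0$. It therefore has roots $\alpha<0<\beta<1$. The polynomial $(r-\theta q)(p(t))$ has degree at most two and vanishes at $0$, so
\begin{equation}
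\label{factor}
(r-\theta q)(p(t))=t\,\lambda(t) \qquad\mbox{with $\lambda$ affine.}
\end{equation}
At $t=\alpha$ and $t=\beta$, the left-hand side equals $r(p(t))\ge0$. Thus $\lambda(\alpha)\le0\le\lambda(\beta)$, and consequently $\lambda(1)\ge0$. This reads $r(f^-)\ge\theta\,q(f^-)$. Varying $f^+$ so that $\theta\to d$ yields \eqref{cert} at $f^-$. Hence $c^\star=E^2-\kappa$, and this value is attained.

Assume finally that $q\le0$ on $\A$. Then $q(f_0)=0$ is the maximum of $q$. For $z\in\ker(L)$, the expansion of $q(f_0+z)$ thus has no linear term, i.e., $q(f_0+z)=-\|Pz\|^2$. By \eqref{mu}, for any $\delta>0$,
\begin{align*}
\|f_0+z-g\|^2&\le(1+\delta)E^2+(1+1/\delta)\|z\|^2\\
&\le(1+\delta)E^2-(1+1/\delta)\mu^2q(f_0+z).
\end{align*}
This is \eqref{cert} with $\kappa+c=(1+\delta)E^2$ and $d=(1+1/\delta)\mu^2$. Letting $\delta\to0$ completes the proof.
\end{proof}

{\bf Remark.}
In the last case, the infimum may fail to be attained. For $\Hilbert=\R^2$, $V=\{0\}$, $L(f)=f_1$, $\yb=\epsilon=1$, and $g=(0,1)$, condition \eqref{LMI} means $d>1$ and $c\ge1/(d-1)$.

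\subsection{Optimal recovery map.}
Fix a basis $(v_1,\ldots,v_n)$ of $V$ and let $\Gb\in\R^{m\times m}$ and $\Cb\in\R^{m\times n}$ have entries
\begin{equation}
\Gb_{i,i'}=\langle u_i,u_{i'}\rangle,
\qquad
\Cb_{i,j}=\langle u_i,v_j\rangle .
\end{equation}
Independence of the $u_i$'s makes $\Gb$ positive definite, and $V\cap\ker(L)=\{0\}$ makes $\Cb$ injective, so $\Cb^\top\Gb^{-1}\Cb$ is invertible. The next statement contains \cite[Theorem~2]{FLSW} together with the result of \cite{Binev} from which it was deduced.

\begin{theorem}
\label{ThmMap}
For $\yb\in\R^m$, define
\begin{equation}
\label{coef}
\bb:=(\Cb^\top\Gb^{-1}\Cb)^{-1}\Cb^\top\Gb^{-1}\yb,
\quad
\ab:=\Gb^{-1}(\yb-\Cb\bb),
\end{equation}
and
\begin{equation}
\hat f:=\sum_{i=1}^m a_iu_i+\sum_{j=1}^n b_jv_j .
\end{equation}
Then $\hat f$ is the only minimizer of $\|Pf\|$ subject to $L(f)=\yb$. If $\yb\in L(\K)$, then
\begin{equation}
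\label{strong}
\err(g)^2\ge\err(\hat f)^2+\|g-\hat f\|^2
\qquad\mbox{for all }g\in\Hilbert .
\end{equation}
In particular, $\yb\mapsto\hat f$ is the unique locally optimal recovery map on $L(\K)$.
\end{theorem}

\begin{proof}
From \eqref{coef}, we get $\Gb\ab+\Cb\bb=\yb$ and $\Cb^\top\ab=\mathbf{0}$. The first relation means $L(\hat f)=\yb$. The second one means that $u:=\sum_i a_iu_i$ is orthogonal to $V$, so $P\hat f=u$. For $z\in\ker(L)$, we have $\langle u,Pz\rangle=\langle u,z\rangle=\sum_i a_i\ell_i(z)=0$, whence
\begin{equation}
\label{Pyth}
\|P(\hat f\pm z)\|^2=\|u\|^2+\|Pz\|^2 .
\end{equation}
With \eqref{mu}, this proves the first claim. It also shows that if $\hat f+z$ lies in $\K\cap\A$, then so does $\hat f-z$. Averaging over these two points gives
\begin{align*}
\err(g)^2&\ge\tfrac12\|\hat f+z-g\|^2+\tfrac12\|\hat f-z-g\|^2\\
&=\|z\|^2+\|g-\hat f\|^2 ,
\end{align*}
and \eqref{strong} follows by taking the supremum over all such $z$.
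\end{proof}

{\bf Remark.}
If $\yb\notin L(\K)$, the squared error is a supremum over the empty set, and accordingly $c^\star=-\infty$. Indeed, $\|u\|>\epsilon$ in this case, while \eqref{mu} and \eqref{Pyth} show that \eqref{cert} holds for every $d\ge2\mu^2$ with $\kappa+c=2\|\hat f-g\|^2+d(\epsilon^2-\|u\|^2)$.

\section{Relation to Earlier Proofs}
\label{SecRel}

The passage from \eqref{LMI} to \eqref{cert} is the same computation as in \cite{FLSW}. What should be compared is therefore the argument \eqref{mult}--\eqref{factor} and the known ways of producing the multiplier~$d$.

\subsection{Convexity and duality.}
Yakubovich's proof of the S-lemma uses Dines' theorem \cite{Dines} on the convexity of the joint range of two quadratic forms, followed by a separation argument and by a passage from homogeneous to inhomogeneous functions. Other standard proofs use semidefinite duality with a rank-one extraction, or Yuan's lemma \cite{Yuan}; all three are presented in \cite{PT}. Tuy and Tuan \cite{TT} rely on a topological minimax theorem. Hauser \cite{Hauser}, who also treats Hilbert spaces, restricts the two functions to a line, as we do. He then studies the resulting parabola in the plane by means of a generalized calculus of dual cones. The factorization \eqref{factor} replaces each of these auxiliary results.

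\subsection{Trust-region methods.}
One can also obtain $d$ from the optimality conditions for the trust-region subproblem \cite{MS}. This requires the existence of a farthest point, the Lagrange multiplier rule at that point, and a further argument for the semidefiniteness of the Hessian of the Lagrangian. None of these three steps appears above.

\subsection{Indefinite inner products.}
The closest antecedent is the theorem of Krein and \v{S}mul'jan \cite{KS} on pairs of Hermitian forms, see also \cite{GMM}. From it we take both the formula \eqref{mult} and the plan of comparing one positive point with one negative point. For Hermitian forms, the comparison is made by rotating a vector by a complex phase. For real homogeneous forms, using the two null directions in the plane of the two vectors is a familiar substitute. Our contribution is to make the comparison directly for real inhomogeneous functions, by normalizing at $f^+$ so that the degree drops to one. We have not met the argument in this form, although a step this elementary may well have been noticed before.

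\subsection{Spline models.}
The symmetry of $\K\cap\A$ goes back to the hypercircle method of Golomb and Weinberger \cite{GW} and underlies \cite{Binev}. The linear system solved by \eqref{coef} is standard for splines \cite{Wahba}. In \cite{FLSW}, one starts from a minimizer, derives its orthogonality properties, matches an upper and a lower bound for its error, and then solves for its coefficients. Starting from the coefficients removes the existence question, the variational step, and the evaluation of the error.

\section{Consequences in Reproducing Kernel Hilbert Spaces}

When $\Hilbert$ has a reproducing kernel $K$ and the $\ell_i$'s are point evaluations, one has $u_i=K(\mathbf{x}_i,\cdot)$. The two observations below are aimed at this situation but hold in general.

\subsection{Kernel ridgeless regression.}
If $V\subseteq\vspan\{u_1,\ldots,u_m\}=\ker(L)^\perp$, then $\hat f$ is an element of $\A$ orthogonal to $\ker(L)$. It thus equals $h$, the interpolant of minimal norm. This recovers \cite[Theorem~3]{FLSW}.

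\subsection{Size of the semidefinite program.}
In infinite dimension, \eqref{LMI} is an operator inequality. It can nonetheless be replaced by a matrix inequality of size at most $n+2$.

\begin{theorem}
\label{ThmSmall}
Let $W$ be a nonzero finite-dimensional subspace of $\ker(L)$ that contains $g'$ and $P_{\ker(L)}(V)$. The feasible pairs $(c,d)$ in Theorem~\ref{ThmSDP} do not change if $H$ is replaced by a linear isometry onto $W$.
\end{theorem}

\begin{proof}
The new constraint says that $r\ge d\,q$ on $h+W$, so it follows from \eqref{cert}. Conversely, suppose that it holds. Its upper left block gives $d\|Pz\|^2\ge\|z\|^2$ on $W\ne\{0\}$, hence $d\ge1$. Any point of $\A$ is of the form $f+z$ with $f\in h+W$ and $z\in\ker(L)\cap W^\perp$. Such a $z$ is orthogonal to $f$, $g$, and $V$, so
\[
(r-d\,q)(f+z)=(r-d\,q)(f)+(d-1)\|z\|^2\ge0. \qedhere
\]
\end{proof}

\section{Conclusion}
Both main theorems of \cite{FLSW} can be proved by looking at one chord of $\K\cap\A$ at a time. The two endpoints of a chord fix the sign of the affine function in \eqref{factor}, which makes the semidefinite program exact. The chords through $\hat f$ are bisected by $\hat f$, which makes the closed formula optimal. Noisy observations, which bring a second quadratic constraint, are not addressed here.

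\section*{Appendix}

We record two extensions, neither of which is needed above. First, the concavity of $q$ is only a convenience: after the substitution $s=1/t$, the same argument proves the S-lemma in full.

\begin{theorem}
Let $q$ and $r$ be functions on a real affine space whose restrictions to lines are polynomials of degree at most two. If $q$ takes a positive value and $r\ge0$ wherever $q\ge0$, then $r\ge d\,q$ everywhere, with $d:=\inf_{q>0}r/q\ge0$.
\end{theorem}

\begin{proof}
With $f^\pm$, $\theta$, and $p$ as before, it suffices to show that $r(f^-)\ge\theta\,q(f^-)$. Consider the polynomials $\tilde q(s):=s^2q(p(1/s))$ and $\tilde r(s):=s^2r(p(1/s))$. Their coefficients of $s^2$ are $q(f^+)>0$ and $r(f^+)$, so $\tilde r-\theta\tilde q$ is affine. Since $\tilde q(1)<0$, the polynomial $\tilde q$ has roots $\sigma<1<\tau$. At every nonzero $s\notin[\sigma,\tau]$, we have $\tilde q(s)>0$, hence $\tilde r(s)\ge0$. By continuity, $\tilde r\ge0$ at $\sigma$ and $\tau$. Thus $\tilde r-\theta\tilde q$ is nonnegative at $\sigma$ and $\tau$, and therefore at $1$.
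\end{proof}

Second, the classical symmetry argument gives the remaining result of \cite{FLSW}, namely its Theorem~4.

\begin{theorem}
Let $\mathcal F$ and $\mathcal Z$ be normed spaces, let $L:\mathcal F\to\R^m$, $T:\mathcal F\to\Hilbert$, and $Q:\mathcal F\to\mathcal Z$ be linear, and let $V$ be any closed subspace of $\Hilbert$. Suppose that $\hat f$ minimizes $\|PTf\|$ subject to $L(f)=\yb$, and put $S:=\{f:L(f)=\yb,\ \|PTf\|\le\epsilon\}$. Then, for every $\zeta\in\mathcal Z$,
\[
\sup_{f\in S}\|Qf-Q\hat f\|\le\sup_{f\in S}\|Qf-\zeta\| .
\]
\end{theorem}

\begin{proof}
For $z\in\ker(L)$, the polynomial $\|PT(\hat f+tz)\|^2$ has degree at most two and is minimal at $t=0$, so it is even. Thus $\hat f+z\in S$ implies $\hat f-z\in S$, and the claim follows from
$2\|Qz\|\le\|Q(\hat f+z)-\zeta\|+\|Q(\hat f-z)-\zeta\|$.
\end{proof}

\end{document}
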